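\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{cond}[defi]{Condition}
\theoremstyle{plain}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfW}{\boldsymbol{W}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\simp}{\mathcal{S}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Efficiency bounds for bias-corrected marginal expected shortfall
inference under second-order multivariate regular variation}
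\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal expected shortfall of a bank depends only on the joint law of its loss and the market loss. We determine how much the losses of the other banks can nevertheless improve its estimation at extreme levels. We consider independent data from the second-order density model of Padoan, Rizzelli and Schiavone, with tail index $\gamma<1$, continuous angular coefficients and a nonzero radial second-order term of index $\rho_R<0$. At thresholds where this term dominates the sampling error and the remainder is negligible, the local asymptotic minimax variance is $\gamma^2/\{\chi q^2+(1-\chi)q^4\}$. Here $q=-\rho_R/(1-\rho_R)$, and $\chi\in[0,1)$ measures how the second-order term varies with the observed loss shares. An estimator based on a two-by-two eigenvalue problem attains the bound, and so improves on the best univariate constant $\gamma^2/q^4$ whenever $\chi>0$. In some markets the full data come arbitrarily close to $\gamma^2/q^2$, while nothing is gained if any two banks are unobserved. When the radial profile of the second-order term is less tightly controlled than the rest of the remainder, $\chi>0$ improves the local minimax rates. The gain is a power of the sample size for the tail index and, under a nondegeneracy condition, exactly the extrapolation logarithm for the marginal expected shortfall.
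\end{abstract}

\section{Introduction}\label{sec:intro}

A regulator who wants to divide the risk of a financial system among its members needs to know what each of them loses when the whole system is in distress. Let $\bfX=(X_1,\ldots,X_d)^\top$ collect the nonnegative losses of $d$ banks, let $R=X_1+\cdots+X_d$ be the market loss and let $Q_R$ be its quantile function. The Marginal Expected Shortfall (MES) of bank $j$ is
$$
\theta_j(\tau)=\Expect\{X_j\mid R>Q_R(\tau)\},
$$
see \citet{acharya}. We study its estimation from $n$ independent observations, at a level $\tau_n$ for which $n(1-\tau_n)$ has a finite positive limit.

\citet{cai} treat this problem by bivariate extreme value theory. \citet{prs}, PRS in the sequel, argue that the extremal dependence among all the banks should be taken into account, and impose a second-order condition on the density of $\bfX$. They construct an estimator and a bias-corrected version from the $k_n$ largest market losses. Both have asymptotic variance $\gamma^2$ at the rate $\sqrt{k_n}/\log\{k_n/(n(1-\tau_n))\}$, provided that $\sqrt{k_n}(n/k_n)^{\rho_R}$ has a finite limit. Here $\gamma$ is the tail index and $\rho_R<0$ is the second-order parameter of $R$. The two estimators, however, use only the pairs $(X_j,R)$, and their bias correction, which follows \citet{gomes}, uses only $R$. Since the target is itself a functional of the law of $(X_j,R)$, it is not clear that the other banks can help at all.

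Our first result says exactly how much they help. We take $k_n$ beyond the range of PRS, so that the rate is faster and the second-order term has to be removed, but small enough for the remainder to be negligible. Such a choice always exists. We assume that $\gamma<1$, that the angular coefficients of the density are continuous and that the second-order term of $R$ does not vanish. If $R$ is observed together with the losses of a set $I$ of banks, the smallest variance attainable in the local asymptotic minimax sense is
\begin{equation}\label{eq:main}
\frac{\gamma^2}{\chi_Iq^2+(1-\chi_I)q^4},\qquad q=\frac{-\rho_R}{1-\rho_R}.
\end{equation}
The coefficient $\chi_I\in[0,1)$ is explicit and is nondecreasing in $I$. Both ends of \eqref{eq:main} are familiar from univariate theory. The variance $\gamma^2/q^4$ arises when the first- and second-order parameters are fitted at the same threshold \citep{fh,pq}. The variance $\gamma^2/q^2$ is that of the best unbiased estimator in the class of \citet{drees98}, which depends on the value of $\rho_R$. Thus the loss shares of the banks can be worth almost as much as knowing $\rho_R$. Univariate lower bounds for the tail index are given by \citet{hw}, \citet{drees01} and \citet{bbw}, from whom we take the device of perturbing a density above a threshold. The recent work \citet{honest} studies the univariate problem with an unknown second-order exponent, including the efficiency of confidence sets.

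Our second result is an estimator that attains \eqref{eq:main}, given $k_n$, with no knowledge of the parameters. It replaces the Hill estimator by the larger eigenvalue of a two-by-two matrix pencil. Separating exponentials by an eigenvalue problem is a classical idea in signal processing \citep{hua} and in lattice field theory \citep{lw}. In extreme value statistics, additional variables have been used to exploit longer samples \citep{ae} and to pool Hill estimators \citep{dps}, and multivariate second-order conditions have been used to correct estimators of the dependence function \citep{fhm}. To our knowledge, neither the use of the angular component to remove the radial bias nor the bound \eqref{eq:main} has appeared before.

Our third result concerns rates. The second-order term is the product of a radial profile and an angular function, and PRS require the profile to be a power only asymptotically. If $\chi_I>0$, the tail index can be estimated without approximating the profile by a power. We find the local minimax rates when the departure from a power is bounded at a slower polynomial order than the rest of the remainder. Passing from $\chi_I=0$ to $\chi_I>0$ then gains a power of $n$ for $\gamma$. For the MES it removes the extrapolation logarithm, and under a nondegeneracy condition no further gain is possible.

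Section \ref{sec:model} introduces the model, Section \ref{sec:inference} the estimators and Section \ref{sec:lower} the lower bounds. Section \ref{sec:examples} evaluates the gain in some markets. The proofs are in the appendix. All results are asymptotic and for independent data, and we do not address the data-driven choice of $k_n$.

\section{Statistical model}\label{sec:model}

Let $\bfW=\bfX/R$ be the vector of loss shares, with values in the unit simplex $\simp$. We write $\mu f$ for the integral of a function $f$ with respect to a measure $\mu$, and $\|\cdot\|_\infty$ for the supremum norm.

\begin{cond}\label{cond:model}
There are $\alpha=1/\gamma>1$, $b>0$, $r_0\geq1$ and continuous functions $h_1>0$ and $h_2$ on $\simp$, with $\int h_2(\bfw)\diff\bfw\neq0$, such that on $\{r\geq r_0\}$ the pair $(R,\bfW)$ has density
\begin{equation}\label{eq:density}
p(r,\bfw)=\alpha r^{-\alpha-1}\left\{h_1(\bfw)+r^{-b}(1+\eta(r))h_2(\bfw)+\varepsilon(r,\bfw)\right\},
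\end{equation}
where $\eta(r)\to0$ and $r^b\sup_{\bfw}|\varepsilon(r,\bfw)|\to0$ as $r\to\infty$.
\end{cond}

This is the model of PRS in polar coordinates, with $\rho=-b$ and $\rho_R=-\gamma b$. Indeed, part (a) of their Condition 2.2 gives $\Prob(X_j>t)=C_jt^{-\alpha}\{1+C_j't^{-b}+o(t^{-b})\}$, and inserting this in part (b) gives \eqref{eq:density}. We add the continuity of $h_2$, which holds if the density is continuous, and we assume $\int h_2\neq0$, which is their property $\beta_R\neq0$. Conversely, integration of \eqref{eq:density} shows that their condition holds when $\int w_j^{\alpha+b}h_2(\bfw)\diff\bfw\neq0$ for every $j$. The perturbations used in our lower bounds preserve this property for large $n$.

The term containing $\eta$ could be merged with $\varepsilon$. We keep it apart because it has the same angular shape as the second-order term, and can be removed together with it.

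From now on we fix a distribution $F$ satisfying Condition \ref{cond:model}. Its angular measure is the probability measure $H(\diff\bfw)\propto h_1(\bfw)\diff\bfw$. Put
$$
m=\frac{h_2}{h_1},\qquad \overline w_j=Hw_j,\qquad \xi=\frac1{\alpha+b},\qquad q=\frac{b}{\alpha+b}.
$$
For $I\subset\{1,\ldots,d\}$ let $\bfW_I=(W_i)_{i\in I}$. An \emph{estimator based on $I$} is a measurable function of $n$ independent copies of $(R,\bfW_I)$. The radial, bivariate and fully multivariate approaches correspond to $I=\emptyset$, $I=\{j\}$ and $I=\{1,\ldots,d\}$. Let $m_I$ be the conditional expectation of $m(\bfW)$ given $\bfW_I$ under $H$, and define
\begin{equation}\label{eq:chi}
\chi_I=1-\frac{(Hm)^2}{Hm_I^2},\qquad \omega_I=\frac{Hm}{Hm_I^2}\,m_I.
\end{equation}
Then $\chi_I=0$ if and only if $m_I$ is almost surely constant, and
\begin{equation}\label{eq:omega}
H\omega_I=H\omega_I^2=1-\chi_I,\qquad H(\omega_Im)=Hm.
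\end{equation}
In particular, weighting the observations by $1-\omega_I(\bfW)$ cancels the second term of \eqref{eq:density}, whatever $\eta$ is, and retains a fraction $\chi_I$ of the first.

The integers $k=k_n$ are assumed to satisfy, for some $\delta>0$,
\begin{equation}\label{eq:k}
k\leq n^{1-\delta},\qquad \sqrt k\,(k/n)^{\gamma b}\to\infty .
\end{equation}
Define $u_n$ by $n\Prob(R>u_n)=k+k^{3/4}$, so that it lies just below the order statistic $R_{(n-k,n)}$ with probability tending to one. Put $a_n=u_n^{-b}$. Then $a_n\to0$ and $\sqrt k\,a_n\to\infty$. Efficiency is measured over the following perturbations of the tail of $F$, where $\Ex_z$ is the exponential distribution with mean $z$.

\begin{defi}\label{def:local}
A sequence $(F_n)$ belongs to $\mathcal C_0$ if, for large $n$, $F_n$ satisfies Condition \ref{cond:model} with its own parameters, coincides with $F$ on $\{R\leq u_n\}$, and for $y>0$
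\begin{multline}\label{eq:local}
\frac nk\,\Prob_{F_n}\{\log(R/u_n)\in\diff y,\ \bfW\in\diff\bfw\}\\
=\left\{g_n(\bfw)+a_ne^{-b_ny}(1+\eta_n(y))m_n(\bfw)+\varepsilon_n(y,\bfw)\right\}\Ex_{\gamma_n}(\diff y)H(\diff\bfw),
\end{multline}
where $\sqrt k\|\varepsilon_n\|_\infty\to0$ and
\begin{equation}\label{eq:conv}
|\gamma_n-\gamma|+|b_n-b|+\|g_n-1\|_\infty+\|m_n-m\|_\infty+\|\eta_n\|_\infty\to0 .
\end{equation}
It belongs to $\mathcal C_1$ if this holds with $\eta_n=0$.
\end{defi}

The tail index of $F_n$ is $\gamma_n$. The constant sequence $F$ belongs to $\mathcal C_0$ if $\sqrt k\sup_{r\geq u_n,\bfw}|\varepsilon(r,\bfw)|\to0$. It belongs to $\mathcal C_1$ if also $\sqrt k\sup_{r\geq u_n}r^{-b}|\eta(r)|\to0$. Both suprema are $o(a_n)$, so both requirements and \eqref{eq:k} are met when $k/n^{2b/(\alpha+2b)}$ tends to infinity slowly enough. Hence Theorems \ref{theo:upper} and \ref{theo:lam} below need no third-order condition.

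\section{Inference}\label{sec:inference}

Fix $I$ and let $u=R_{(n-k,n)}$. We denote by $\Prob_k$ the average over the $k$ observations with $R_i>u$, and put $Y_i=\log(R_i/u)$ for these observations.

We first need rough estimates of $\alpha$, $b$ and $\omega_I$. The proofs use only that they are consistent and are computed from the other $n-k$ observations. The following choice is made for ease of verification. Take nested dyadic partitions of $[0,1]^I$, with mesh tending to zero and at most $\log n$ cells, and regard the cells as subsets of $\simp$. If $I=\emptyset$ there is one cell. Let
$$
N(t,B)=\frac1n\#\{i:t<R_i\leq u,\ \bfW_i\in B\},\qquad t_n=\log n,\qquad t_n'=e^{\sqrt{\log n}} .
$$
For a cell $B$, $\bfw\in B$ and $l=1,2$, with $0/0=0$, set
$$
\wt\alpha=\log\frac{N(t_n',\simp)}{N(et_n',\simp)},\qquad
\wt H(B)=\frac{N(t_n,B)}{N(t_n,\simp)},\qquad
\wt m_l(\bfw)=1-e^{l\wt\alpha}\frac{N(e^lt_n,B)}{N(t_n,B)},
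$$
and then
$$
\wt b=-\log\left(\frac{\wt H\wt m_2}{\wt H\wt m_1}-1\right),\qquad
\wt\omega=\frac{\wt H\wt m_1}{\wt H\wt m_1^2}\,\wt m_1 .
$$

Next, define a pair of functions and a linear operator by
$$
\psi_x(y)=\left(y-x,\ \frac{1-e^{-by}}b-xe^{-by}\right)^\top,\qquad
\Aop f(y)=q\left\{(\alpha+2b)\int_0^ye^{-b(y-s)}f(s)\diff s-f(y)\right\}.
$$
Both coordinates of $\psi_x$ have mean zero under $\Ex_x$. The operator $\Aop$ is a multiple of the all-pass filter commonly used to orthogonalise exponentials, and $\Aop f$ always has mean zero under $\Ex_\xi$. Let $\wt\psi_x$ and $\wt\Aop$ be obtained by using $(\wt\alpha,\wt b)$ in place of $(\alpha,b)$. For $\iota\in\{0,1\}$ consider the two-by-two matrix
\begin{equation}\label{eq:pencil}
M_\iota(x)=\Prob_k
\begin{pmatrix}
\{1-\wt\omega(\bfW)\}\,\wt\psi_x(Y)^\top+\iota\,\wt\omega(\bfW)\,(\wt\Aop\wt\psi_x)(Y)^\top\\[2pt]
\wt\omega(\bfW)\,\wt\psi_x(Y)^\top
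\end{pmatrix}.
\end{equation}
The equation $\det M_\iota(x)=0$ is quadratic. We call its larger root $\wh\gamma_\iota$ and its smaller root $\wh\xi_\iota$. The reason for this definition is that each of the two leading terms of \eqref{eq:density} contributes a matrix of rank one to the mean of \eqref{eq:pencil}, and the first of these vanishes at $x=\gamma$.

Finally, let $j\in I$ and $L_n=\log\{k/(n(1-\tau_n))\}$. For $0<z'<z<1$, $c=(c_0,c_1)$ and $c'=(c_0',c_1')$, let $x\geq1$ solve $c_0x^{-1/z}+c_0'x^{-1/z'}=e^{-L}$, and put
\begin{equation}\label{eq:Lambda}
\Lambda_L(z,z',c,c')=L+\log\left\{\frac{c_1x^{1-1/z}}{1-z}+\frac{c_1'x^{1-1/z'}}{1-z'}\right\}.
\end{equation}
This is the logarithm of the MES, in units of the threshold, for a tail made of exactly two powers. With $f_0=1$ and $f_1=w_j$, solve
\begin{equation}\label{eq:linear}
\wh c_l+\wh c_l'=\Prob_kf_l,\qquad \wh\gamma_1\wh c_l+\wh\xi_1\wh c_l'=\Prob_k(f_lY),\qquad l=0,1,
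\end{equation}
and estimate the MES by
\begin{equation}\label{eq:mes}
\wh\theta_j=u\exp\Lambda_{L_n}(\wh\gamma_1,\wh\xi_1,\wh c,\wh c').
\end{equation}
An estimator is set equal to one whenever a step of its construction is undefined. Let
$$
\sigma^2_{I,\iota}=\frac{\gamma^2}{\chi_Iq^2+\iota(1-\chi_I)q^4}.
$$

\begin{theo}\label{theo:upper}
Assume Condition \ref{cond:model}, \eqref{eq:k} and $n(1-\tau_n)\to a\in(0,\infty)$. Let the sample be drawn from $F_n$, and let $\theta_{j,n}$ be the MES of $F_n$ at level $\tau_n$.
\begin{enumerate}
\item[(i)] If $(F_n)\in\mathcal C_1$, then $\sqrt k(\wh\gamma_1-\gamma_n)\stackrel{d}{\to}\mathcal N(0,\sigma^2_{I,1})$ and, for $j\in I$,
$$
\frac{\sqrt k}{L_n}\log\frac{\wh\theta_j}{\theta_{j,n}}\stackrel{d}{\to}\mathcal N(0,\sigma^2_{I,1}).
$$
\item[(ii)] If $(F_n)\in\mathcal C_0$ and $\chi_I>0$, then $\sqrt k(\wh\gamma_0-\gamma_n)\stackrel{d}{\to}\mathcal N(0,\sigma^2_{I,0})$.
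\end{enumerate}
\end{theo}

Substituting $\wt\alpha$, $\wt b$ and $1-\wt H\wt\omega$ for $\alpha$, $b$ and $\chi_I$ gives a consistent estimator $\wh\sigma$ of $\sigma_{I,1}$. In case (i), the endpoints $\wh\theta_j\exp(\pm z\wh\sigma L_n/\sqrt k)$, with $z$ a normal quantile, therefore give an asymptotically exact confidence interval.

\section{Lower bounds}\label{sec:lower}

The variances in Theorem \ref{theo:upper} cannot be reduced. The competing estimators may use all $n$ observations and may even depend on $F$.

\begin{theo}\label{theo:lam}
Assume Condition \ref{cond:model}, \eqref{eq:k} and $n(1-\tau_n)\to a\in(0,\infty)$. Let $\iota\in\{0,1\}$, suppose that $F\in\mathcal C_\iota$, and suppose that $\chi_I>0$ if $\iota=0$. Let $\ell\geq0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $Z$ be standard normal. Then all estimators $T_n$ based on $I$ satisfy
$$
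\sup_{(F_n)\in\mathcal C_\iota}\liminf_{n\to\infty}\Expect_{F_n}\ell\left\{\sqrt k(T_n-\gamma_n)\right\}\geq\Expect\,\ell(\sigma_{I,\iota}Z).
$$
If $\iota=1$, they also satisfy, for every $j$,
$$
\sup_{(F_n)\in\mathcal C_1}\liminf_{n\to\infty}\Expect_{F_n}\ell\left\{\frac{\sqrt k}{L_n}(T_n-\log\theta_{j,n})\right\}\geq\Expect\,\ell(\sigma_{I,1}Z).
$$
\end{theo}

Thus the other banks improve the estimation of the MES of bank $j$ if and only if $m$ is not almost surely a function of $w_j$ alone. There is no conflict with the smaller variance $\gamma^2$ of PRS. It is obtained with $\sqrt k\,a_n$ bounded, hence at a slower rate than under \eqref{eq:k}.

We now compare the approaches without fixing a threshold. Let $b<b_1<b_2$ and $K>0$, put
$$
\kappa_l=\frac{b_l}{\alpha+2b_l},\qquad l=1,2,
$$
and fix $0<\delta<\kappa_1$. Let $\mathcal F_n$ consist of the distributions that satisfy Condition \ref{cond:model} with the same $r_0$ as $F$, whose parameters $\alpha$, $b$, $h_1$, $h_2$ are each within uniform distance $n^{-\delta}$ of those of $F$, and whose remainders obey
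\begin{equation}\label{eq:class}
|\eta(r)|\leq Kr^{-(b_1-b)},\qquad |\varepsilon(r,\bfw)|\leq Kr^{-b_2},\qquad r\geq r_0 .
\end{equation}
The exponents in \eqref{eq:class} are the same for all members of the class. We say that $v_n$ is the \emph{minimax rate} for a parameter if some estimator based on $I$ has error $O_p(v_n)$ uniformly over $\mathcal F_n$, and there is $c>0$ such that, for large $n$, every estimator based on $I$ has error at least $cv_n$ with probability at least $1/4$ under some member of $\mathcal F_n$.

\begin{theo}\label{theo:rates}
Let $F$ satisfy Condition \ref{cond:model} and \eqref{eq:class} with $K/2$ in place of $K$, where $r_0$ is so large that the expression in braces in \eqref{eq:density} is at least $h_1/2$. Let $j\in I$ and $n(1-\tau_n)\to a\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\chi_I=0$, the minimax rate is $n^{-\kappa_1}$ for the tail index and $n^{-\kappa_1}\log n$ for $\log\theta_j(\tau_n)$.
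\item[(ii)] If $\chi_I>0$, the minimax rate for the tail index is $n^{-\kappa_2}$. The rate $n^{-\kappa_1}$ is attainable for $\log\theta_j(\tau_n)$, and it is the minimax rate if
\begin{equation}\label{eq:nondeg}
H(w_jm)\neq(1-\gamma)\,\overline w_j\,Hm .
\end{equation}
\end{enumerate}
\end{theo}

The estimators in this theorem require only $\kappa_1$ and $\kappa_2$ to be known. The MES does not inherit the rate $n^{-\kappa_2}$, because a small multiple of $h_2$ can be added to $h_1$ and compensated, below a high threshold, by a change of $\eta$. This leaves $\gamma$ unchanged but moves the scale of $R$ and the angular measure.

\section{Examples}\label{sec:examples}

If $\bfX$ consists of the absolute values of a spherical Student-$t$ vector with $\alpha>1$ degrees of freedom, then $b=2$ and $m(\bfw)$ is proportional to $1/(w_1^2+\cdots+w_d^2)$. Hence $\chi_{\{1,\ldots,d\}}>0$ for $d\geq2$, and a purely radial bias correction is inefficient even in this model.

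Large gains occur in markets with two regimes. Suppose that each regime has probability $1/2$, and that $R$ and $\bfW$ are independent within each. In the first, $R$ is Pareto on $[1,\infty)$ with exponent $\alpha$ and $\bfW$ has a continuous density $\pi_1>0$. In the second, the exponent is $\alpha+b$ and $\bfW$ has a continuous density $\pi_2$. Then Condition \ref{cond:model} holds with $\eta=\varepsilon=0$ and $m\propto\pi_2/\pi_1$, and so does the condition of PRS. A departure from the Pareto law in the second regime affects $\eta$ but not $\varepsilon$. Moreover $\chi_I=D_I/(1+D_I)$, where $D_I$ is the chi-square divergence of the law of $\bfW_I$ under $\pi_2$ from its law under $\pi_1$.

For instance, let $\pi_1$ be uniform and $\pi_2$ be the Dirichlet$(2,\ldots,2)$ density. Dirichlet integrals give
$$
1+D_{\{j\}}=\frac{8(2d-1)^2}{3(3d-1)(3d-2)},\qquad
1+D_{\{1,\ldots,d\}}=\frac{2^d\{(2d-1)!\}^2}{(d-1)!\,(3d-1)!}\sim\frac{\sqrt3}2\left(\frac{32}{27}\right)^d .
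$$
As the market grows, $\chi_{\{j\}}\to5/32$, while $\chi_{\{1,\ldots,d\}}\to1$ exponentially fast. Table \ref{tab} reports the variances for $d=23$, the number of banks in the application of PRS.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
Data & $\chi_I$ & $\rho_R=-1$ & $\rho_R=-1/2$ & $\rho_R=-1/4$\\
\midrule
$R$ & 0 & 16 & 81 & 625\\
$(X_j,R)$ & 0.156 & 10.9 & 36.0 & 131.5\\
$\bfX$ & 0.977 & 4.1 & 9.2 & 25.6\\
\bottomrule
\end{tabular}
\caption{The factor $\sigma^2_{I,1}/\gamma^2$ in the Dirichlet market with 23 banks.}
\label{tab}
\end{table}

The information can also be invisible to every lower-dimensional analysis. Note that $R$ and $d-1$ of the losses already determine $\bfX$.

\begin{prop}\label{prop:example}
For every $d\geq3$, $\alpha>1$, $b>0$ and $\epsilon>0$, there is a two-regime market such that $\chi_I=0$ whenever $|I|\leq d-2$, $\chi_{\{1,\ldots,d\}}>1-\epsilon$, and \eqref{eq:nondeg} holds for every $j$.
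\end{prop}

In such markets the ratio of the best bivariate variance to the best multivariate variance approaches $q^{-2}$, which is unbounded as $\rho_R\uparrow0$. Theorem \ref{theo:rates} applies to them with any $b<b_1<b_2$. Taking $b_1$ close to $b$ and $b_2$ large, the minimax exponent for the tail index is arbitrarily close to the Hall--Welsh value $-\rho_R/(1-2\rho_R)$ when two banks are unobserved, and arbitrarily close to $1/2$ when all are observed.

\appendix
\section{Proofs}

The letter $C$ denotes constants that may change from line to line. We write $\xi_n=1/(\gamma_n^{-1}+b_n)$.

\subsection{Auxiliary results}

\begin{lem}\label{lem:op}
Let $f$ be continuous with at most polynomial growth, and let $z>0$.
\begin{enumerate}
\item[(a)] $\Ex_z\psi_x=(z-x)v(z)$, where $v(z)=(1,1/(1+bz))^\top$.
\item[(b)] $\Ex_z\Aop f=A(z)\Ex_zf$, where $A(z)=q\{(\alpha+2b)/(b+1/z)-1\}$. In particular $A(\gamma)=q^2$ and $A(\xi)=0$.
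\item[(c)] Let $\varphi_0(y)=y-\gamma$, $\varphi_1=\Aop\varphi_0$ and $\varphi_2=\Aop\varphi_1$. Then $\Ex_\gamma\varphi_l=0$, $\Ex_\gamma\varphi_l^2=\gamma^2q^{2l}$, and
$$
\varphi_1-y\in\operatorname{span}\{1,e^{-by}\},\qquad \varphi_2-y\in\operatorname{span}\{1,e^{-by},ye^{-by}\}.
$$
\item[(d)] $\varphi_1=q^2\zeta^\top\psi_\gamma$, where $\zeta$ is determined by $\zeta^\top v(\gamma)=1$ and $\zeta^\top v(\xi)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is a direct integration, and (b) follows from Fubini's theorem. For (c), let $T(y)=\int_0^ye^{-b(y-s)}f(s)\diff s$, so that $f=T'+bT$. Then
$$
\left[\{(\alpha+2b)T-f\}^2-f^2\right]e^{-\alpha y}=-(\alpha+2b)\left(T^2e^{-\alpha y}\right)' .
$$
The right side integrates to zero, so $\Ex_\gamma(\Aop f)^2=q^2\Ex_\gamma f^2$. With (b), this gives the moments. The operator $\Aop$ maps $1$ into $\operatorname{span}\{1,e^{-by}\}$ and $e^{-by}$ into $\operatorname{span}\{e^{-by},ye^{-by}\}$. Since $q\{(\alpha+2b)/b-1\}=1$, it maps $y$ into $y+\operatorname{span}\{1,e^{-by}\}$. This proves (c).

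The coordinates of $\psi_\gamma$ are a basis of the functions in $\operatorname{span}\{1,y,e^{-by}\}$ that have mean zero under $\Ex_\gamma$. Hence $\varphi_1=q^2\zeta^\top\psi_\gamma$ for some $\zeta$. Integrating against $\Ex_z$ gives $A(z)=q^2\zeta^\top v(z)$ for $z\neq\gamma$, and by continuity for all $z$. Taking $z=\gamma$ and $z=\xi$ proves (d).
\end{proof}

To treat both upper bounds together, call a sequence $(F_n)$ \emph{regular at level $k$} if \eqref{eq:k} and the following two properties hold.
\begin{enumerate}
\item[(R1)] There are $\delta'>0$ and a function $\varrho(t)\to0$ such that, for large $n$, all $t\geq r_0$ and all Borel sets $B\subset\simp$,
$$
\left|\Prob_{F_n}(R>t,\bfW\in B)-t^{-\alpha}\int_B\left(h_1+\frac{\alpha t^{-b}}{\alpha+b}h_2\right)\diff\bfw\right|\leq t^{-\alpha-b}\varrho(t)H(B)+n^{-\delta'} .
$$
\item[(R2)] With $u_n$ defined from $F_n$ and $a_n=u_n^{-b}$, we have $a_n\to0$ and $\sqrt k\,a_n\to\infty$, and \eqref{eq:local} and \eqref{eq:conv} hold with $\|\varepsilon_n\|_\infty=O(k^{-1/2})$.
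\end{enumerate}
Every sequence in $\mathcal C_0$ is regular. Indeed, $F$ satisfies (R1) by integration of \eqref{eq:density}, and $F_n$ differs from $F$ on a set of probability at most $2k/n$.

\begin{lem}\label{lem:pilot}
Along a regular sequence, $\wt\alpha\to\alpha$, $\wt b\to b$, $H(\wt\omega-\omega_I)^2\to0$ and $\wt H\wt\omega\to1-\chi_I$ in probability.
\end{lem}

\begin{proof}
Reduce $\delta'$ so that $\delta'\leq1/3$ and $k/n\leq n^{-\delta'}$. The construction uses $O(\log n)$ frequencies $N(t,B)$, and omitting the $k$ largest observations changes each by at most $k/n$. By Chebyshev's inequality, they all differ from $\Prob_{F_n}(R>t,\bfW\in B)$ by $O_p(n^{-\delta'})$, uniformly. Since $t_n'=n^{o(1)}$, (R1) gives $\wt\alpha-\alpha=O_p\{(t_n')^{-b}\}=o_p(\lambda_n)$, where $\lambda_n=\alpha t_n^{-b}/(\alpha+b)$.

Let $m_B$ be the $H$-average of $m$ on $B$. Uniformly over the cells with $H(B)\geq n^{-\delta'/2}$, and for $l=0,1,2$,
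$$
N(e^lt_n,B)=(e^lt_n)^{-\alpha}\left\{1+\lambda_ne^{-lb}m_B+o_p(\lambda_n)\right\}\int_Bh_1(\bfw)\diff\bfw .
$$
On these cells, therefore, $\wt H(B)/H(B)=1+o_p(1)$ and $\wt m_l/\lambda_n=(1-e^{-lb})m_B+o_p(1)$. The other cells have total mass $O_p(n^{-\delta'/3})$ under both $H$ and $\wt H$, and on them $\wt m_l/\lambda_n=O_p\{(\log n)^b\}$. They contribute $o_p(1)$ to the first two moments of $\wt m_l/\lambda_n$.

By martingale convergence, the step function with values $m_B$ tends to $m_I$ in $L^2(H)$. Hence $\wt m_l/\lambda_n\to(1-e^{-lb})m_I$ in $L^2(H)$, and its first two moments under $\wt H$ tend to those of the limit under $H$, in probability. The claims follow because $Hm\neq0$ and $(1-e^{-2b})/(1-e^{-b})=1+e^{-b}$.
\end{proof}

\begin{lem}\label{lem:roots}
Let $(F_n)$ be regular. Suppose that $\iota=1$ and $\eta_n=0$, or that $\iota=0$ and $\chi_I>0$. Then $\wh\gamma_\iota-\gamma_n=O_p(k^{-1/2})$, and in the first case $a_n(\wh\xi_1-\xi_n)=O_p(k^{-1/2})$. If also $\sqrt k\|\varepsilon_n\|_\infty\to0$, then $\sqrt k(\wh\gamma_\iota-\gamma_n)\stackrel{d}{\to}\mathcal N(0,\sigma_{I,\iota}^2)$.
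\end{lem}

\begin{proof}
\emph{Step 1: conditioning.} By the usual properties of uniform order statistics, the survival function of $R$ at $u=R_{(n-k,n)}$ equals $(k/n)\{1+O_p(k^{-1/2})\}$. Hence $u>u_n$ with probability tending to one, and $u/u_n\to1$ in probability. Shifting $y$ by $\log(u/u_n)$ shows that \eqref{eq:local} also holds with $u$ in place of $u_n$. The functions $g_n$, $m_n$ and $\varepsilon_n$ are multiplied by factors tending to one, and the arguments of $\eta_n$ and $\varepsilon_n$ are shifted. We keep the same notation.

Condition on the $n-k$ observations with the smallest radii. This fixes $u$, $\wt\alpha$, $\wt b$ and $\wt\omega$. The remaining pairs $(Y_i,\bfW_i)$, in random order, are independent with law proportional to \eqref{eq:local}. In this proof we absorb the normalising factor into $g_n$, $m_n$ and $\varepsilon_n$. By Lemma \ref{lem:pilot} and passage to almost surely convergent subsequences, we may treat the quantities just fixed as deterministic convergent sequences. The unconditional claims then follow by dominated convergence.

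\emph{Step 2: decomposition of the matrix.} Let $\wt v$ and $\wt A$ be the functions of Lemma \ref{lem:op} for the parameters $(\wt\alpha,\wt b)$. Put
$$
d_n(x)=\int e^{-b_ny}(1+\eta_n(y))\wt\psi_x(y)\,\Ex_{\gamma_n}(\diff y).
$$
This vector is affine in $x$ and tends to $(\xi/\gamma)(\xi-x)v(\xi)$. If $\eta_n=0$, it equals $(\xi_n/\gamma_n)(\xi_n-x)\wt v(\xi_n)$. Parts (a) and (b) of Lemma \ref{lem:op} give the exact decomposition
\begin{equation}\label{eq:decomp}
M_\iota(x)=(\gamma_n-x)\,\mu_n\wt v(\gamma_n)^\top+a_n\,\mu_n'd_n(x)^\top+k^{-1/2}G_n(x),
\end{equation}
where
$$
\mu_n=\begin{pmatrix}H[g_n\{1-\wt\omega+\iota\wt A(\gamma_n)\wt\omega\}]\\ H(g_n\wt\omega)\end{pmatrix},\qquad
\mu_n'=\begin{pmatrix}H[m_n\{1-\wt\omega+\iota\wt A(\xi_n)\wt\omega\}]\\ H(m_n\wt\omega)\end{pmatrix},
$$
and $k^{-1/2}G_n(x)$ is the centred version of $M_\iota(x)$ plus the contribution of $\varepsilon_n$ to its mean. When $\iota=0$, the second term has this form for any $\eta_n$, because each row of \eqref{eq:pencil} is an angular function times $\wt\psi_x$.

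The matrix $G_n(x)$ is affine in $x$. The contribution of $\varepsilon_n$ to its coefficients is $O(\sqrt k\|\varepsilon_n\|_\infty)$. The functions being averaged are sums of products of $1$ or $\wt\omega$ with functions of $y$ that are bounded by $C(1+y)$ and converge pointwise. The sampling density with respect to $\diff y\,H(\diff\bfw)$ is at most $Ce^{-\alpha y/2}$ and tends to that of $\Ex_\gamma\otimes H$. A variance bound therefore shows that replacing $(\wt\alpha,\wt b,\wt\omega)$ by $(\alpha,b,\omega_I)$ changes the centred part of $G_n$ by $o_p(1)$. As $\omega_I$ is bounded, Lyapunov's theorem applies after this replacement. In particular, the coefficients of $G_n$ are $O_p(1)$.

Put $J=\chi_I+\iota q^2(1-\chi_I)>0$. By \eqref{eq:omega} and Lemma \ref{lem:op}(b),
$$
(\mu_n,\mu_n')\to\begin{pmatrix}J&0\\1-\chi_I&Hm\end{pmatrix}.
$$
The limit is invertible, and the first row of its inverse is $(1/J,0)$. Multiply \eqref{eq:decomp} on the left by $\operatorname{diag}(1,1/a_n)(\mu_n,\mu_n')^{-1}$. This does not change the roots of the determinant. The two rows, written as column vectors, become
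$$
V_1(x)=(\gamma_n-x)\wt v(\gamma_n)+k^{-1/2}U_1(x),\qquad
V_2(x)=d_n(x)+(\sqrt k\,a_n)^{-1}U_2(x).
$$
Here $U_1$ and $U_2$ are affine with coefficients $O_p(1)$, and $U_1^\top$ is $1/J$ times the first row of $G_n$, up to $o_p(1)$.

\emph{Step 3: the roots.} Since $\sqrt k\,a_n\to\infty$, the coefficients of $\det(V_1(x),V_2(x))$ tend in probability to those of
$$
(\xi/\gamma)(\gamma-x)(\xi-x)\det(v(\gamma),v(\xi)),
$$
and the last determinant is nonzero. So both roots are real with probability tending to one, $\wh\gamma_\iota\to\gamma$ and $\wh\xi_\iota\to\xi$. The equation for the larger root reads
$$
\sqrt k(\wh\gamma_\iota-\gamma_n)=\frac{\det(U_1(\wh\gamma_\iota),V_2(\wh\gamma_\iota))}{\det(\wt v(\gamma_n),V_2(\wh\gamma_\iota))}
=\frac{\det(U_1(\gamma),v(\xi))}{\det(v(\gamma),v(\xi))}+o_p(1)=\zeta^\top U_1(\gamma)+o_p(1),
$$
which is $O_p(1)$. If $\eta_n=0$, the same argument with the rows exchanged gives $\wh\xi_\iota-\xi_n=O_p\{1/(\sqrt k\,a_n)\}$.

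Suppose finally that $\sqrt k\|\varepsilon_n\|_\infty\to0$. By Lemma \ref{lem:op}(d), $\zeta^\top U_1(\gamma)$ is, up to $o_p(1)$, $\sqrt k$ times the centred average of $S_I/(q^2J)$, where
\begin{equation}\label{eq:score}
S_I(y,\bfw)=\{1-\omega_I(\bfw)\}\varphi_1(y)+\iota\,\omega_I(\bfw)\varphi_2(y).
\end{equation}
By \eqref{eq:omega}, $H\{\omega_I(1-\omega_I)\}=0$ and $H(1-\omega_I)^2=\chi_I$. Lemma \ref{lem:op}(c) shows that $S_I$ has mean zero under $\Ex_\gamma\otimes H$ and that
\begin{equation}\label{eq:info}
(\Ex_\gamma\otimes H)S_I^2=\gamma^2\{\chi_Iq^2+\iota(1-\chi_I)q^4\}=\gamma^2q^2J .
\end{equation}
The limiting variance is thus $\gamma^2/(q^2J)=\sigma^2_{I,\iota}$.
\end{proof}

\begin{lem}\label{lem:mes}
\begin{enumerate}
\item[(a)] There is a smooth function $\Psi$ such that, on a neighbourhood of $(\gamma,\xi,(1,\overline w_j),0)$ and for all $L\geq1$,
$$
\Lambda_L(z,z',c,c')=zL+\Psi\left(z,z',c,e^{-(z/z'-1)L}c'\right),\qquad
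\Psi(z,z',c,0)=\log\frac{c_1c_0^{z-1}}{1-z}.
$$
Increments $\Delta z,\Delta z',\Delta c,\Delta c'$ within this neighbourhood change $\Lambda_L$ by
\begin{equation}\label{eq:increment}
L\,\Delta z+O\left(|\Delta z|+|\Delta c|+|\Delta c'|+|c'||\Delta z'|\right),
\end{equation}
uniformly in $L\geq1$.
\item[(b)] Suppose that \eqref{eq:local} and \eqref{eq:conv} hold with $\eta_n=0$, $a_n\to0$ and $\|\varepsilon_n\|_\infty\to0$. Put $c_l=H(f_lg_n)$ and $c_l'=a_n(\xi_n/\gamma_n)H(f_lm_n)$. Then
$$
\log\theta_{j,n}=\log u_n+\Lambda_{L_n}(\gamma_n,\xi_n,c,c')+O\Big(\sup_{y\geq\gamma L_n/2,\ \bfw}|\varepsilon_n(y,\bfw)|\Big).
$$
\item[(c)] Let $(F_n)$ be regular with $\eta_n=0$. Replace $\wh\gamma_1$ in \eqref{eq:linear} and \eqref{eq:mes} by any statistic $\wh\gamma=\gamma_n+O_p(k^{-1/2})$. Then
$$
\log(\wh\theta_j/\theta_{j,n})=L_n(\wh\gamma-\gamma_n)+O_p(k^{-1/2}).
$$
\end{enumerate}
\end{lem}

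\begin{proof}
(a) For small $c_0'$, the function $c_0x^{-1/z}+c_0'x^{-1/z'}$ decreases strictly on $[1,\infty)$ from a value near one to zero, so $x$ is well defined. Write $x=e^{z(L+s)}$, $\beta=z/z'-1$ and $c''=e^{-\beta L}c'$. The equation for $x$ becomes $c_0e^{-s}+c_0''e^{-(1+\beta)s}=1$, and
$$
\Lambda_L=zL+\log\left\{\frac{c_1e^{(z-1)s}}{1-z}+\frac{c_1''e^{(z-1-\beta)s}}{1-z'}\right\}.
$$
By the implicit function theorem, $s$ is a smooth function of $(z,z',c_0,c_0'')$, equal to $\log c_0$ when $c_0''=0$. This defines $\Psi$. As $Le^{-\beta L}$ is bounded, the first derivatives of $\Lambda_L-zL$ are bounded uniformly in $L$. The derivative in $z'$ is $O(|c'|)$, because $\Psi(z,z',c,0)$ does not depend on $z'$. Changing $z'$ first, and then the other arguments, gives \eqref{eq:increment}.

(b) Let $\bar\varepsilon$ be the supremum in the statement, and let $x=Q_R(\tau_n)/u_n$. The expression in braces in \eqref{eq:local} tends uniformly to one, so $\log x=\gamma_nL_n+o(1)\geq\gamma L_n/2$ for large $n$. Integrating \eqref{eq:local} over $y>\log x$, against $1$ and against $w_je^y$, gives
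\begin{align*}
e^{-L_n}&=\{c_0+O(\bar\varepsilon)\}x^{-1/\gamma_n}+c_0'x^{-1/\xi_n},\\
e^{-L_n}\frac{\theta_{j,n}}{u_n}&=\{c_1+O(\bar\varepsilon)\}\frac{x^{1-1/\gamma_n}}{1-\gamma_n}+c_1'\frac{x^{1-1/\xi_n}}{1-\xi_n}.
\end{align*}
These are the equations defining $\Lambda_{L_n}$, with $c$ changed by $O(\bar\varepsilon)$. Now apply \eqref{eq:increment}.

(c) Use (b) at the threshold $u$, as in Step 1 of the previous proof. The normalising factor there is $1+O_p(k^{-1/2})$. Hence
$$
\Prob_kf_l=c_l+c_l'+O_p(k^{-1/2}),\qquad \Prob_k(f_lY)=\gamma_nc_l+\xi_nc_l'+O_p(k^{-1/2}).
$$
Since $c'=O_p(a_n)$, Lemma \ref{lem:roots} gives $|c'||\wh\xi_1-\xi_n|=O_p(k^{-1/2})$. So $(c_l,c_l')$ solves \eqref{eq:linear} up to $O_p(k^{-1/2})$. The determinant of that system tends to $\xi-\gamma\neq0$, and therefore $\wh c-c$ and $\wh c'-c'$ are $O_p(k^{-1/2})$. The claim follows from \eqref{eq:increment}.
\end{proof}

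\subsection{Proof of Theorem \ref{theo:upper}}

The statements on the tail index are contained in Lemma \ref{lem:roots}. The statement on the MES follows from Lemma \ref{lem:mes}(c), since $L_n\to\infty$. \qed

\subsection{Proof of Theorem \ref{theo:lam}}

We use the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vw} in the following form. Suppose that for every real $t$, under $P_{n,0}$,
\begin{equation}\label{eq:lan}
\log\frac{\diff P_{n,t}}{\diff P_{n,0}}=t\Delta_n-\frac{t^2}2\mathcal I+o_p(1),\qquad \Delta_n\stackrel{d}{\to}\mathcal N(0,\mathcal I),\qquad\mathcal I>0,
\end{equation}
and that real parameters $\vartheta_n(t)$ satisfy $r_n\{\vartheta_n(t)-\vartheta_n(0)\}\to\dot\vartheta t$. Then, for all estimators $T_n$,
$$
\sup_{\mathcal T}\liminf_{n\to\infty}\max_{t\in\mathcal T}\Expect_{n,t}\,\ell[r_n\{T_n-\vartheta_n(t)\}]\geq\Expect\,\ell(\dot\vartheta\,\mathcal I^{-1/2}Z),
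$$
where $\mathcal T$ ranges over the finite subsets of $\mathbb R$.

\emph{Step 1: the least favourable family.} Let $\lambda=Hm/Hm_I^2$ and
$$
S(y,\bfw)=\{1-\lambda m(\bfw)\}\varphi_1(y)+\iota\lambda m(\bfw)\varphi_2(y).
$$
Under $\Ex_\gamma\otimes H$, this function has mean zero, and its conditional expectation given $(Y,\bfW_I)$ is $S_I$ of \eqref{eq:score}. By Lemma \ref{lem:op}(c),
\begin{equation}\label{eq:S}
S=y+s_0(\bfw)+s_1(\bfw)e^{-by}+s_2\,m(\bfw)ye^{-by}-(1-\iota)\lambda m(\bfw)y,
\end{equation}
where $s_0$ and $s_1$ are affine functions of $m$, and $s_2$ is a constant that vanishes if $\iota=0$.

Take the representation \eqref{eq:local} of $F\in\mathcal C_\iota$. It has $\gamma_n=\gamma$, and $\eta_n=0$ if $\iota=1$. For fixed $t$ put $\epsilon=t/\sqrt k$ and $\epsilon'=\epsilon/a_n$, which tends to zero. Choose $y_n\to\infty$ with $y_ne^{b_ny_n}=o(\sqrt k\,a_n)$, and let
$$
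\eta_{n,t}(y)=\eta_n(y)\indic(y\leq k)-(1-\iota)\epsilon'\lambda ye^{b_ny}\indic(y\leq y_n).
$$
Let $F_{n,t}$ coincide with $F$ on $\{R\leq u_n\}$. Above $u_n$, replace the right side of \eqref{eq:local} by
\begin{equation}\label{eq:alt}
N_{n,t}\left\{g_n+\epsilon s_0+a_ne^{-(b_n-\epsilon's_2)y}(1+\eta_{n,t}(y))(m_n+\epsilon's_1)\right\}e^{\epsilon y}\,\Ex_\gamma(\diff y)H(\diff\bfw),
\end{equation}
where the constant $N_{n,t}$ preserves the total mass.

We may take $g_n$ and $m_n$ continuous here. Indeed, letting $y\to\infty$ in the representation of $F$ shows that $g_n$ is within $\|\varepsilon_n\|_\infty$ of a constant, so we replace it by that constant. By Lusin's theorem, $m_n-m$ agrees, outside a set of $H$-measure $n^{-2}$, with a continuous function of no larger supremum norm. Using this function in \eqref{eq:alt} changes the law of the sample by $o(1)$ in total variation, so we ignore the change in Step 2.

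The expression in braces in \eqref{eq:alt} tends uniformly to one, so it is positive for large $n$. The measure $e^{\epsilon y}\Ex_\gamma(\diff y)$ is a multiple of $\Ex_{\gamma_{n,t}}$, with
$$
\gamma_{n,t}=\frac1{\alpha-\epsilon}=\gamma+\gamma^2\epsilon+O(\epsilon^2).
$$
Also $\|\eta_{n,t}\|_\infty\to0$, and $\eta_{n,t}(y)=0$ for large $y$. Thus $F_{n,t}$ satisfies Condition \ref{cond:model}. We show next that $N_{n,t}\to1$, and it follows that $(F_{n,t})\in\mathcal C_\iota$.

\emph{Step 2: local asymptotic normality.} Expand \eqref{eq:alt} to first order in $\epsilon$ and $\epsilon'$. The changes of the leading exponent, of $g_n$, of $m_n$, of $b_n$ and of the profile produce the five terms of \eqref{eq:S}, in this order. All remaining terms are bounded by $o(k^{-1/2})e^{\alpha y/8}$, uniformly in $(y,\bfw)$, for the following reasons. The quadratic terms carry a factor $\epsilon^2$ or $a_n\epsilon'^2=\epsilon\epsilon'$. Replacing $g_n,m_n,b_n,\eta_n,a_n$ by their limits in the linear terms costs a factor $o(1)$. The truncations at $y_n$ and $k$ cost at most $C|\epsilon|y\indic(y>y_n)$ and $C\indic(y>k)$ inside the braces. The omitted $\varepsilon_n$ is $o(k^{-1/2})$.

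As $S$ has mean zero, integration gives $N_{n,t}=1+o(k^{-1/2})$. Therefore, on $\{R>u_n\}$,
$$
\frac{\diff F_{n,t}}{\diff F}=1+k^{-1/2}\left\{tS(y,\bfw)+o(1)e^{\alpha y/8}\right\}.
$$
The likelihood ratio of one observation $(R,\bfW_I)$ is the conditional expectation of this ratio under $F$. Given $R=r>u_n$, the density of $\bfW$ with respect to $H$ tends to one, uniformly in $r$. Hence that likelihood ratio is $1+Z_n$, where, with $Y=\log(R/u_n)$,
$$
Z_n=k^{-1/2}\indic(R>u_n)\left\{tS_I(Y,\bfW)+o(1)e^{\alpha Y/8}\right\}.
$$
We have $\Expect_FZ_n=0$, $n\Expect_F|Z_n|^3\to0$ and, by \eqref{eq:info}, $n\Expect_FZ_n^2\to t^2\mathcal I$ with $\mathcal I=\gamma^2q^2J$.

Let $\Delta_n$ be the centred sum of the $n$ variables $k^{-1/2}\indic(R_i>u_n)S_I(Y_i,\bfW_i)$. It is asymptotically $\mathcal N(0,\mathcal I)$ by Lyapunov's theorem. The moment bounds give $\sum_iZ_{n,i}=t\Delta_n+o_p(1)$, $\sum_iZ_{n,i}^2\to t^2\mathcal I$ and $\max_i|Z_{n,i}|\to0$ in probability. Expanding $\sum_i\log(1+Z_{n,i})$ yields the expansion in \eqref{eq:lan} with the sample law under $F$ as reference. The case $t=0$ shows that $F_{n,0}$ may be used as reference instead.

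\emph{Step 3: the parameters.} We have $\sqrt k(\gamma_{n,t}-\gamma)\to\gamma^2t$. If $\iota=1$, apply Lemma \ref{lem:mes}(b) to $F_{n,t}$ and $F_{n,0}$. Between these two laws, $c$ and $c'$ change by $O(k^{-1/2})$ and $\xi_n$ changes by $O(|\epsilon'|)$, while $c'=O(a_n)$. By \eqref{eq:increment}, the logarithm of the MES changes by $L_n(\gamma_{n,t}-\gamma)+O(k^{-1/2})$. After multiplication by $\sqrt k/L_n$, this also tends to $\gamma^2t$.

In both cases $\dot\vartheta^2/\mathcal I=\gamma^2/(q^2J)=\sigma^2_{I,\iota}$. For a finite set $\mathcal T$, choose for each $n$ the $t\in\mathcal T$ with the largest risk. The resulting sequence of laws still belongs to $\mathcal C_\iota$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{theo:rates}}

Let $k_l=\lfloor n^{2\kappa_l}\rfloor$, $l=1,2$. These sequences satisfy \eqref{eq:k}, because $b_l>b$. At level $k_l$, uniformly over $\mathcal F_n$,
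\begin{equation}\label{eq:balance}
u_n\asymp n^{1/(\alpha+2b_l)},\qquad u_n^{-b_l}\asymp k_l^{-1/2}\asymp n^{-\kappa_l},\qquad L_n\asymp\log n .
\end{equation}

\emph{Upper bounds.} It suffices to consider an arbitrary sequence $F_n\in\mathcal F_n$. Integrating \eqref{eq:density} gives (R1), with $\varrho(t)=Ct^{-(b_1-b)/2}$ and any $\delta'<\delta$. Since $n^{-\delta}\log u_n\to0$, substituting $r=u_ne^y$ gives \eqref{eq:local} and \eqref{eq:conv}. By \eqref{eq:class} and \eqref{eq:balance}, the sequence is regular at level $k_2$. At level $k_1$ the term containing $\eta$ is also $O(k_1^{-1/2})$. It can be moved into $\varepsilon_n$, so the sequence is regular at level $k_1$ with $\eta_n=0$.

Lemmas \ref{lem:roots} and \ref{lem:mes}(c), at level $k_1$, give the upper bounds in (i). If $\chi_I>0$, then $\wh\gamma_0$ computed at level $k_2$ has error $O_p(n^{-\kappa_2})$. Use it in place of $\wh\gamma_1$ in \eqref{eq:linear} and \eqref{eq:mes}, with everything else computed at level $k_1$. By Lemma \ref{lem:mes}(c), the error of $\log\wh\theta_j$ is $O_p(n^{-\kappa_2}\log n+n^{-\kappa_1})=O_p(n^{-\kappa_1})$.

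\emph{Lower bounds.} We compare $F$ with three alternatives $F^*$. Each equals $F$ on $\{R<r_0\}$ and is built at a level $k_l$. We write $y=\log(r/u_n)$ and $\epsilon=t/\sqrt{k_l}$, where $t>0$ is a small constant. Let
$$
\phi(y)=(1-\gamma\epsilon)e^{\epsilon y}-1 .
$$
Then $\Ex_\gamma\phi=0$ and $\Ex_\gamma\phi^2\leq C\epsilon^2$. For $r_0\leq r\leq u_n$, \eqref{eq:balance} gives
\begin{equation}\label{eq:phi}
|\phi(y)|\leq C\epsilon(1+|y|)\leq C\epsilon(u_n/r)^{b_l}\leq Ctr^{-b_l}.
\end{equation}
The first two alternatives have parameters $\alpha^*=\alpha-\epsilon$, $b^*=b+\epsilon$, $h_1^*=u_n^{-\epsilon}h_1$ and $h_2^*=(\alpha/\alpha^*)h_2$. These are within $O(\epsilon\log n)=o(n^{-\delta})$ of those of $F$, and the tail index changes by $\gamma^2\epsilon\{1+o(1)\}$.

(1) Take $l=2$ and
$$
p^*=p+\alpha r^{-\alpha-1}\phi(y)\indic(y>0)h_1 .
$$
This has the form \eqref{eq:density} with $\eta^*=\eta$ and $\varepsilon^*=(\alpha/\alpha^*)r^{-\epsilon}\{\varepsilon-\phi(y)\indic(y\leq0)h_1\}$. By \eqref{eq:phi}, $F^*\in\mathcal F_n$ for small $t$ and large $n$. The tail indices of $F$ and $F^*$ differ by an amount of order $n^{-\kappa_2}$.

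(2) Suppose that $\chi_I=0$. Take $l=1$ and
$$
p^*=p+\alpha r^{-\alpha-1}\phi(y)\left\{h_1-\indic(y\leq0)\frac{h_2}{Hm}\right\}.
$$
Since $m_I=Hm$, the signed measure with density $h_1-h_2/Hm$ has a null $\bfW_I$-marginal. So the total mass is preserved, and the law of $(R,\bfW_I)$ is unchanged on $\{R\leq u_n\}$. On that set the relative change of $p$ is $O(\epsilon\log n)$, so $p^*$ is positive there. The remainders are $\eta^*=\eta-r^b\phi(y)\indic(y\leq0)/Hm$ and $\varepsilon^*=(\alpha/\alpha^*)r^{-\epsilon}\varepsilon$. By \eqref{eq:phi}, $F^*\in\mathcal F_n$ for small $t$ and large $n$. The tail indices differ by an amount of order $n^{-\kappa_1}$. By Lemma \ref{lem:mes}(a) and (b), the logarithms of the MES differ by $\gamma^2\epsilon L_n+O(k_1^{-1/2})$, which has order $n^{-\kappa_1}\log n$.

(3) Take $l=1$, $\phi_0(y)=\indic(y>1)-(e^\alpha-1)^{-1}\indic(0<y\leq1)$ and
$$
p^*=p+\epsilon\alpha r^{-\alpha-1}\phi_0(y)h_2 .
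$$
The mass is preserved because $\Ex_\gamma\phi_0=0$. In \eqref{eq:density}, only $h_1$ and $\eta$ change, to $h_1^*=h_1+\epsilon h_2$ and $\eta^*=\eta+\epsilon r^b\{\phi_0(y)-1\}$. As $\phi_0-1$ is bounded and vanishes for $r>eu_n$, we have $|\eta^*-\eta|\leq Ctr^{b-b_1}$. So $F^*\in\mathcal F_n$ for small $t$ and large $n$. For both laws, the error term of Lemma \ref{lem:mes}(b) is $O(u_n^{-b_1}e^{-b_1\gamma L_n/2})=o(k_1^{-1/2})$. The only argument of $\Lambda_{L_n}$ that changes is $c$, with $\Delta c_i=\epsilon\{H(f_im)+o(1)\}$ for $i=0,1$. By the smoothness of $\Psi$ and the formula for $\Psi(z,z',c,0)$, the logarithms of the MES differ by
$$
\epsilon\left\{\frac{H(w_jm)}{\overline w_j}-(1-\gamma)Hm+o(1)\right\}.
$$
Under \eqref{eq:nondeg}, this has order $n^{-\kappa_1}$.

In all three cases $p^*$ is positive above $u_n$ for large $n$, since $\phi\geq-\gamma\epsilon$ there and $\phi_0$ is bounded. The laws of $(R,\bfW_I)$ differ only on $\{R>u_n\}$, and their chi-square divergence is at most $C\epsilon^2k_l/n=Ct^2/n$. The divergence between the laws of the samples is thus at most $e^{Ct^2}-1$. For small $t$, their total variation distance is at most $1/2$. Every estimator based on $I$ then misses the parameter by at least half the separation, with probability at least $1/4$, under $F$ or under $F^*$. Alternative (2) proves the lower bounds in (i), and alternatives (1) and (3) prove those in (ii). \qed

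\subsection{Proof of Proposition \ref{prop:example}}

Let $V(\bfw)=\prod_{i<l}(w_i-w_l)$ and $Z(s)=\int_\simp e^{sV(\bfw)}\diff\bfw$. Exchanging two coordinates preserves Lebesgue measure on $\simp$ and changes the sign of $V$, so $Z$ is even. For $s>0$, take $\pi_1=e^{sV}/Z(s)$ and $\pi_2=e^{-sV}/Z(s)$.

If $|I|\leq d-2$, exchanging two coordinates outside $I$ maps $\pi_1$ to $\pi_2$ and leaves $\bfW_I$ fixed. Hence $\bfW_I$ has the same law in both regimes, and $\chi_I=0$. Taking $I=\{j\}$ gives $H(w_jm)=\overline w_jHm$, which implies \eqref{eq:nondeg}.

Finally, $m\propto e^{-2sV}$, so $1-\chi_{\{1,\ldots,d\}}=Z(s)/Z(3s)$. This tends to zero as $s\to\infty$, because $s^{-1}\log Z(s)\to\max_{\simp}V>0$. \qed

\end{document}
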